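# About convexity of the minimal time crisis function and of its Moreau-Yosida regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal time crisis function gives the least time that a control system must spend outside a set $K$ before a horizon $T$. Among locally Lipschitz systems with linear growth and compact convex velocity sets, we determine those for which this function inherits the convexity of $K$, for every compact convex $K$ and every $T$. On $\mathbb R^n$, $n\ge2$, its sublevel sets are star-shaped about each viable point if and only if the system can be written $\dot x=Ax+ax+b$, where the control $(a,b)$ ranges over a compact convex subset of $\mathbb R\times\mathbb R^n$. They are convex if and only if one can take $A=0$. They remain convex after Moreau-Yosida regularization, for all values of the parameter, if and only if $a$ can also be taken constant. For dynamics of class $C^1$ in the state, this last class is exactly the one in which Pontryagin's Principle is sufficient for all regularized problems with initial point free in a compact convex set. We also characterize convexity of the sublevel sets, and of the viability kernels, on any open convex invariant domain.

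**Keywords.** Time crisis, Viability kernel, Quasi-convexity, Regularization, Sufficient optimality conditions.

## 1 Introduction

Given a control system $\dot x=f(x,u)$, a compact convex set $K\subset\mathbb R^n$ and a horizon $T>0$, the *minimal time crisis function* is

$$V(\xi):=\inf\Big\{\int_0^T\mathbb 1_{K^c}(x(t))\,dt\ ;\ \dot x=f(x,u),\ x(0)=\xi\Big\}.\tag{1.1}$$

It was introduced, over an infinite horizon, by Doyen and Saint-Pierre [7]. It vanishes on the viability kernel of $K$, and its sublevel sets rank the other states by the length of the crisis that they make unavoidable. Bayen and Rapaport [5] used the convexity of $K$ to replace the discontinuous integrand by

$$\ell_\varepsilon(x):=1-e^{-e_\varepsilon(x)},\qquad e_\varepsilon(x):=\frac{d(x,K)^2}{2\varepsilon},\tag{1.2}$$

where $e_\varepsilon$ is the Moreau envelope of the indicator function of $K$. They then applied the Pontryagin Maximum Principle (PMP) to the regularized problem. Later works gave second-order conditions [4] and weakened the transversality assumption at crossing times [3]. These results concern necessary conditions.

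Here we ask what is left of the convexity of $K$ in (1.1) and (1.2). Can a mixture of two states have a longer crisis than both of them? Does the regularization change the answer? When is a regularized extremal globally optimal?

Several sufficient conditions are classical in neighboring problems. Viability kernels of convex sets are convex when the velocity map has a convex graph [1], and the minimal time to a convex target is convex for a constant velocity set (see e.g. [14]). Convexity of reachable sets has been studied in [15, 16], and convexity-preserving parabolic equations in [11]. These results do not decide the matter for (1.1), because two trajectories need not be in crisis at the same times. Sufficiency theorems of Mangasarian type [13] do not apply either, since $\ell_\varepsilon$ is bounded and non-constant, hence not convex. To our knowledge, the questions above have not been considered.

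We show that on $\mathbb R^n$, $n\ge2$, under the standing assumptions of [5], they single out three nested classes of systems. In the table, $A$ is a fixed matrix, $a$ is a scalar, $b$ is a vector, and $V_\varepsilon$ is the regularized value function.

| Property, for all $K$ and $T$ | Holds exactly for | Control |
|---|---|---|
| $V(z)\le V(x)+V(y)$ for $z\in[x,y]$ | $\dot x=Ax+ax+b$ | $(a,b)$ |
| $V$ is quasi-convex | $\dot x=ax+b$ | $(a,b)$ |
| $V_\varepsilon$ is quasi-convex for all $\varepsilon>0$ | $\dot x=ax+b$ | $b$ |

Thus a linear system with a non-scalar matrix misses quasi-convexity by a factor of exactly two, whereas bilinear mixing systems have this property. The regularization can destroy it. In the third class, every regularized extremal is globally optimal and $V_\varepsilon$ is of class $C^1$.

Section 2 contains the assumptions and the properties under study. In section 3, we express convexity in terms of the Hamiltonian on an open convex invariant domain. Section 4 gives the classification in the whole space and treats the regularized problem; the results are gathered in Theorem 4.1. Examples follow in section 5, and one geometric lemma is proved in the Appendix.

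## 2 Background and problem statement

### 2.1 Main assumptions

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$. A *trajectory* is a solution of $\dot x=f(x,u)$ for a measurable control with values in $U$. We assume throughout:

(H1) $U\subset\mathbb R^m$ is non-empty, compact and convex.

(H2) $f$ is continuous, locally Lipschitz in $x$ uniformly in $u\in U$, and $|f(x,u)|\le c(1+|x|)$ on $\mathbb R^n\times U$.

(H3) $F(x):=f(x,U)$ is convex for every $x$.

(H4) $\mathcal D\subset\mathbb R^n$ is a non-empty open convex set, and trajectories starting in $\mathcal D$ remain in $\mathcal D$.

One can always take $\mathcal D=\mathbb R^n$. The letter $K$ denotes a non-empty compact convex subset of $\mathcal D$, and $P_K$ is the projection onto $K$. By Filippov's Lemma, trajectories are the solutions of $\dot x\in F(x)$, so they depend on $f$ only through $F$. We set

$$H(x,p):=\max_{v\in F(x)}p\cdot v,\qquad H^+:=\max(H,0),\qquad H^-:=\min(H,0),$$

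and use the same convention for $h^\pm$ with any real $h$. For $x,y$ in a bounded set, one has $|H(x,p)-H(y,p)|\le L|p||x-y|$ for some $L$.

Let $\ell_0:=\mathbb 1_{K^c}$. For $\varepsilon\ge0$ and $\xi\in\mathcal D$, define

$$J_\varepsilon(x):=\int_0^T\ell_\varepsilon(x(t))\,dt,\qquad V_\varepsilon(\xi):=\min\{J_\varepsilon(x)\ ;\ x(\cdot)\text{ trajectory},\ x(0)=\xi\},$$

so that $V=V_0$. The minima are attained, and $V_\varepsilon\to V$ pointwise as $\varepsilon\downarrow0$ [5, Proposition 2.1 and section 3]. For $\varepsilon>0$, the function $e_\varepsilon$ is convex and $C^1$, with $\nabla e_\varepsilon(x)=(x-P_K(x))/\varepsilon$, and $V_\varepsilon$ is continuous. The set $\mathrm{Viab}_T(K):=\{V=0\}$ consists of the initial points of trajectories that stay in $K$ over $[0,T]$.

### 2.2 Convexity properties

A function is *quasi-convex* if its sublevel sets are convex. Each of the following is a property of the system: it is required **for every $K$ and every $T>0$**.

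(P0) $\mathrm{Viab}_T(K)$ is convex.

(P1) $V(z)\le V(x)$ whenever $x\in\mathcal D$, $y\in\mathrm{Viab}_T(K)$ and $z\in[x,y]$.

(P2) $V$ is quasi-convex on $\mathcal D$.

(P3) $V_\varepsilon$ is quasi-convex on $\mathcal D$ for every $\varepsilon>0$.

Property (P1) says that the non-empty sublevel sets of $V$ are star-shaped about each viable point. Pointwise limits preserve quasi-convexity, so (P3) $\Rightarrow$ (P2) $\Rightarrow$ (P1) $\Rightarrow$ (P0).

**Definition 2.1.** *A function $G(x,p)$ is concave on sections if, for all $p\ne0$ and $s\in\mathbb R$, the function $G(\cdot,p)$ is concave on the section $\{x\in\mathcal D\ ;\ p\cdot x=s\}$.*

## 3 Convexity criteria for the time crisis function

### 3.1 Necessary conditions

We first test the properties on truncated half-spaces and short horizons.

**Lemma 3.1.** *Let $x_0,x_1\in\mathcal D$ and $p\neq0$ satisfy $p\cdot x_0=p\cdot x_1$. For $\lambda\in[0,1]$, set $x_\lambda:=(1-\lambda)x_0+\lambda x_1$ and $h_\lambda:=H(x_\lambda,p)$. Then*

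$$\text{(P0)}\ \Rightarrow\ h_\lambda^-\ge(1-\lambda)h_0^-+\lambda h_1^-,\tag{3.1}$$

$$\text{(P1)}\ \Rightarrow\ h_\lambda^+\ge(1-\lambda)h_0^++\lambda h_1^-,\tag{3.2}$$

$$\text{(P2)}\ \Rightarrow\ h_\lambda^+\ge(1-\lambda)h_0^++\lambda h_1^+.\tag{3.3}$$

*Proof.* Assume $|p|=1$ and put $s:=p\cdot x_0$. Let $Q\subset\mathcal D$ be a compact convex neighborhood of $[x_0,x_1]$, and let $K:=\{x\in Q\ ;\ p\cdot x\ge s\}$. Fix $\lambda$ and $m\in\mathbb R$, and consider the initial point $\xi(\lambda,m):=x_\lambda-mTp$. As $T\to0$, all trajectories from this point remain within $O(T)$ of $x_\lambda$ over $[0,T]$, hence in $Q$. They satisfy

$$p\cdot x(t)-s\le-mT+t\,h_\lambda+O(T^2),$$

with equality for a constant control maximizing $p\cdot f(x_\lambda,\cdot)$. The minimum and maximum of $th_\lambda$ over $[0,T]$ are $Th_\lambda^-$ and $Th_\lambda^+$. Therefore, for $T$ small enough, the value $V=V(\xi(\lambda,m))$ satisfies

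$$V=0\ \text{ if }m<h_\lambda^-,\qquad V>0\ \text{ if }m>h_\lambda^-,\qquad V<T\ \text{ if }m<h_\lambda^+,\qquad V=T\ \text{ if }m>h_\lambda^+.$$

Given $m_0,m_1$, put $m_\lambda:=(1-\lambda)m_0+\lambda m_1$. The point $\xi(\lambda,m_\lambda)$ lies between $\xi(0,m_0)$ and $\xi(1,m_1)$.

Under (P0), take $m_i<h_i^-$. Then $V(\xi(\lambda,m_\lambda))=0$ for small $T$, so $m_\lambda\le h_\lambda^-$. Under (P1), take $m_0<h_0^+$ and $m_1<h_1^-$. Under (P2), take $m_i<h_i^+$. In both cases $V(\xi(\lambda,m_\lambda))<T$ for small $T$, so $m_\lambda\le h_\lambda^+$. It remains to let $m_0$ and $m_1$ increase to their bounds. $\square$

### 3.2 Convexity of the viability kernel

The next lemma is an elementary form of the viability theorem for tubes [8]. We prove it by the extremal aiming method of [12].

**Lemma 3.2.** *Let $S(t)$, $t\in[0,T]$, be non-empty compact convex sets, Lipschitz in $t$ for the Hausdorff distance. Suppose that for a.e. $t$, whenever $p\ne0$ and $q$ minimizes $x\mapsto p\cdot x$ over $S(t)$, there is $v\in\mathbb R^n$ such that*

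$$p\cdot v\le H(q,p)\quad\text{and}\quad d(q+\tau v,S(t+\tau))=o(\tau)\ \text{ as }\tau\downarrow0.$$

*Then from each point of $S(0)$ starts a trajectory with $z(t)\in S(t)$ for all $t$.*

*Proof.* The maps $q(t,z):=P_{S(t)}(z)$ and $p(t,z):=q(t,z)-z$ are continuous, and $q$ minimizes $x\mapsto p\cdot x$ over $S(t)$. The right-hand side of

$$\dot z\in\{v\in F(z)\ ;\ p(t,z)\cdot v=H(z,p(t,z))\}$$

is upper semi-continuous, with non-empty compact convex values and linear growth. This inclusion thus has a solution on $[0,T]$ from any point of $S(0)$ [2, Chapter 2]. The function $\delta(t):=d(z(t),S(t))$ is Lipschitz. For a.e. $t$ with $\delta(t)>0$, the assumption gives $\delta(t+\tau)\le|p+\tau(v-\dot z(t))|+o(\tau)$. Hence

$$\delta\dot\delta\le p\cdot(v-\dot z)\le H(q,p)-H(z,p)\le L\delta^2.$$

Gronwall's Lemma yields $\delta\equiv0$. $\square$

The following consequence concerns reachable sets, the subject of [15], and we claim no novelty for it.

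**Lemma 3.3.** *Suppose that $H$ is concave on sections, and let $x(\cdot),y(\cdot)$ be trajectories in $\mathcal D$. From each point of $[x(0),y(0)]$ starts a trajectory with $z(t)\in[x(t),y(t)]$ for all $t\in[0,T]$.*

*Proof.* Apply Lemma 3.2 to $S(t):=[x(t),y(t)]$. For $q=(1-\mu)x(t)+\mu y(t)$, take $v:=(1-\mu)\dot x(t)+\mu\dot y(t)$. The inequality $p\cdot v\le H(q,p)$ is clear if $\mu\in\{0,1\}$. Otherwise, minimality of $q$ forces $p\cdot x(t)=p\cdot y(t)$, and it follows from concavity. $\square$

**Proposition 3.1.** *Property (P0) holds if and only if $H^-$ is concave on sections.*

*Proof.* Necessity is (3.1). Conversely, let $x(\cdot),y(\cdot)$ stay in $K$ over $[0,T]$. It is enough to check the assumption of Lemma 3.2 for the Lipschitz tube

$$S(t):=\mathrm{co}\big(x([0,t])\cup y([0,t])\big)\subset K.$$

Fix $t<T$ at which $\dot x(t)\in F(x(t))$ and $\dot y(t)\in F(y(t))$, and let $q$ minimize $x\mapsto p\cdot x$ over $S(t)$. Write $q=\sum\mu_jq_j$ as a convex combination, with positive weights, of points of the two arcs. Then $p\cdot q_j=p\cdot q$ for all $j$.

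If $H(q_j,p)\ge0$, set $v_j:=0$. Suppose that $H(q_j,p)<0$ and, say, $q_j=x(t')$ with $t'\le t$. Then $p\cdot x(\cdot)$ is strictly decreasing near $t'$, so minimality forces $t'=t$. In that case set $v_j:=\dot x(t)$.

In all cases $p\cdot v_j\le H^-(q_j,p)$ and $d(q_j+\tau v_j,S(t+\tau))=o(\tau)$. The vector $v:=\sum\mu_jv_j$ is then suitable, since

$$p\cdot v\le\sum\mu_jH^-(q_j,p)\le H^-(q,p)\le H(q,p).\qquad\square$$

### 3.3 Convexity of the other sublevel sets

The condition on $H^+$ turns out to make it suboptimal to leave $K$ and come back.

**Lemma 3.4.** *Suppose that $H^+$ is concave on sections. If $x(\cdot)$ is optimal for (1.1) with $x(0)\in\mathcal D$, then $\{t\in[0,T]\ ;\ x(t)\in K\}$ is an interval, possibly empty.*

*Proof.* We first claim that if some trajectory in $\mathcal D$ goes from $y_0$ to $y_1\ne y_0$, then

$$F(z)\cap\mathbb R_+(y_1-y_0)\ne\emptyset\qquad\forall z\in[y_0,y_1].\tag{3.4}$$

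Put $\nu:=y_1-y_0$. By continuity of $F$, we may assume $z\ne y_1$. If (3.4) fails at $z$, strict separation gives $p$ with $H(z,p)<0\le p\cdot\nu$. After a small perturbation of $p$, we have $p\cdot\nu>0$, so that $p\cdot y_0\le s<p\cdot y_1$ with $s:=p\cdot z$.

On the section through $z$, which is relatively open, $H^+(\cdot,p)$ is concave, non-negative and zero at $z$. It therefore vanishes identically there. Let $\varphi(t):=p\cdot y(t)-s$ along the trajectory $y(\cdot)$ from $y_0$ to $y_1$, and let $t^*$ be the last zero of $\varphi$. For $t$ slightly larger than $t^*$, the projection of $y(t)$ onto the hyperplane belongs to $\mathcal D$, whence $\dot\varphi\le H(y,p)\le L\varphi$. By Gronwall's Lemma, this contradicts $\varphi>0$ after $t^*$. The claim is proved.

If the lemma fails, there are $t_0<t_1$ such that $y_i:=x(t_i)\in K$ and $x(t)\notin K$ on $(t_0,t_1)$.

*First case: $y_0=y_1$.* Apply (3.4) to the two halves of this loop. The convex set $F(y_0)$ meets two opposite rays, so it contains $0$. Resting at $y_0$ from time $t_0$ on lowers the cost.

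*Second case: $y_0\ne y_1$.* By (3.4), the scalar inclusion $\dot\lambda\in\{m\ge0\ ;\ m\nu\in F(y_0+\lambda\nu)\}$ has an upper semi-continuous right-hand side with non-empty compact convex values on $[0,1]$. It provides a trajectory from $y_0$ along $[y_0,y_1]\subset K$ that reaches $y_1$ after a time $\tau\in(0,+\infty]$. Substitute it for $x|_{[t_0,t_1]}$. If $\tau$ is finite, continue with a time shift of $x|_{[t_1,T]}$, and then arbitrarily. The crisis $(t_0,t_1)$ disappears, and the arbitrary final part lasts at most $(t_1-t_0-\tau)^+$. The cost over $[0,T]$ thus drops by at least $\min(\tau,t_1-t_0)>0$.

Both cases contradict optimality. $\square$

**Proposition 3.2.** *Property (P2) holds if and only if both $H^-$ and $H^+$ are concave on sections.*

*Proof.* Necessity is (3.1) and (3.3). Conversely, let $0\le r<T$. The set $M:=\mathrm{Viab}_{T-r}(K)$ is convex by Proposition 3.1. If $M$ can be reached from $\xi$ at some time $t\le r$, then $V(\xi)\le r$. The converse follows from Lemma 3.4, since a subinterval of $[0,T]$ of length at least $T-r$ begins no later than $r$.

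Consider the slowed system $\dot x=\theta f(x,u)$, with the additional control $\theta\in[0,1]$. By the change of time $t\mapsto\int_0^t\theta$, its trajectories over $[0,r]$ are reparametrizations of the original trajectories of duration at most $r$. Thus $\{V\le r\}$ is the set of points from which the slowed system can be in $M$ at time $r$. This system satisfies (H1)-(H4) and its Hamiltonian is $H^+$. Lemma 3.3 shows that $\{V\le r\}$ is convex. $\square$

## 4 Classification and optimality conditions

Until Theorem 4.1, we suppose that $\mathcal D=\mathbb R^n$ and $n\ge2$.

### 4.1 Normal forms for the original problem

**Lemma 4.1.** *Under (P1), for every $p\ne0$, the function $H(\cdot,p)$ is affine on each hyperplane orthogonal to $p$.*

*Proof.* Fix $x$ and $\nu\perp p$, and let $h(t):=H(x+t\nu,p)$. It suffices to show that $h$ is affine. By Lemma 3.1, $h^-$ is concave and

$$h^+((1-\lambda)t_0+\lambda t_1)\ge(1-\lambda)h^+(t_0)+\lambda h^-(t_1).\tag{4.1}$$

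If $h\ge0$, let $t_1\to\pm\infty$ in (4.1), keeping $t_0$ and the intermediate point $t$ fixed. We get $h(t)\ge h(t_0)$ for all $t,t_0$, so $h$ is constant.

Otherwise, take any $t_1$ with $h(t_1)<0$, and an affine function $\Lambda\ge h^-$ with $\Lambda(t_1)=h(t_1)$. If $h(t_0)>0$, then $h$ vanishes at some $t=(1-\lambda)t_0+\lambda t_1$ with $0<\lambda<1$. By (4.1),

$$(1-\lambda)h(t_0)+\lambda h(t_1)\le0\le\Lambda(t)=(1-\lambda)\Lambda(t_0)+\lambda h(t_1).$$

Hence $h\le\Lambda$ on $\mathbb R$.

In both cases $h$ has an affine majorant. The same is true with $-p$ in place of $p$. Since $H(\cdot,p)\ge-H(\cdot,-p)$, the function $h$ also has an affine minorant, say of slope $\beta$.

Return to the case where $h$ takes negative values. All the functions $\Lambda$ above have slope $\beta$ and touch $h$ from above, so they coincide. Therefore $h=\Lambda$ on $\{h<0\}$, a set which contains $\{\Lambda<0\}$. If $\beta=0$, we are done. If not, we may assume $\beta>0$. Let $t^*$ be the zero of $\Lambda$, so that $h(t^*)=0$. For $t^*<t<R$, (4.1) gives

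$$h^+(t)\ge\frac{t-t^*}{R-t^*}\,h^+(R)\longrightarrow\beta(t-t^*)=\Lambda(t)\quad\text{as }R\to+\infty.$$

Thus $h=\Lambda$ everywhere. $\square$

The next lemma is purely geometric, and its proof is postponed to the Appendix.

**Lemma 4.2.** *Suppose that, for every $p\ne0$, $H(\cdot,p)$ is affine on each hyperplane orthogonal to $p$. Then there are a matrix $A$ and a non-empty compact convex set $\Omega\subset\mathbb R\times\mathbb R^n$ such that*

$$F(x)=\{Ax+ax+b\ ;\ (a,b)\in\Omega\}\qquad\forall x\in\mathbb R^n.\tag{4.2}$$

**Proposition 4.1.** *(i) Property (P1) holds if and only if $F$ has the form (4.2). In that case, for all $K$, $T$ and $\varepsilon\ge0$,*

$$V_\varepsilon(z)\le V_\varepsilon(x)+V_\varepsilon(y)\qquad\text{whenever }z\in[x,y].\tag{4.3}$$

*(ii) Suppose that (4.2) holds and that $A$ is not a multiple of the identity. For each $\varepsilon\ge0$ and $\kappa\in[1,2)$, there are $K$, $T$ and points $z\in[x,y]$ with $V_\varepsilon(z)>\kappa\max(V_\varepsilon(x),V_\varepsilon(y))$.*

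*(iii) Property (P2) holds if and only if $F$ has the form (4.2) with $A=0$.*

*Proof.* (i) Necessity follows from Lemmas 4.1 and 4.2. Conversely, (4.2) gives

$$H(x,p)=p\cdot Ax+\max_{(a,b)\in\Omega}(a\,p\cdot x+p\cdot b),\tag{4.4}$$

which is affine on sections. Apply Lemma 3.3 to optimal trajectories from $x$ and $y$. Since $\ell_\varepsilon$ is quasi-convex and non-negative, $\ell_\varepsilon(z(t))\le\ell_\varepsilon(x(t))+\ell_\varepsilon(y(t))$. Integration gives (4.3), which implies (P1).

(ii) Some vector is not an eigenvector of $A$, so there are orthogonal unit vectors $\nu,p$ with $\beta:=p\cdot A\nu>0$. Fix $0<\delta<h$. For large $R$, set

$$T:=\frac{2h}{\beta R},\qquad K:=\{x\ ;\ p\cdot x\ge0,\ |x|\le2R\},\qquad z:=-\delta p,\qquad x^\pm:=z\pm(R\nu-hp).$$

As $R\to\infty$, trajectories from $z$ move by $O(1/R)$ over $[0,T]$. Hence $V(z)=T$, and $V_\varepsilon(z)\ge T(1-e^{-\delta^2/2\varepsilon}-o(1))$ if $\varepsilon>0$.

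Trajectories from $x^\pm$ move by $O(1)$, so they satisfy $|x|\le2R$ and $p\cdot\dot x=\pm\beta R+O(1)$. Thus

$$p\cdot x(\tau T)=-\delta\pm h(2\tau-1)+O(1/R),\qquad\tau\in[0,1].$$

It follows that $V_\varepsilon(x^\pm)\le V(x^\pm)\le T\big(\frac12+\frac\delta{2h}+o(1)\big)$. It remains to choose $\delta$, then $h$, then $R$ large enough.

(iii) Under (P2), parts (i) and (ii) give (4.2) with $A$ a multiple of the identity, which can be absorbed into $a$. Conversely, if $A=0$, then (4.4) is constant on sections and Proposition 3.2 applies. $\square$

### 4.2 Sufficiency of the Maximum Principle for the regularized problem

Let $\varepsilon>0$, and let $X_0\subset\mathbb R^n$ be non-empty, compact and convex. We consider

$$\min\{J_\varepsilon(x)\ ;\ x(\cdot)\text{ trajectory},\ x(0)\in X_0\}.\tag{TC$_\varepsilon$}$$

When $X_0$ is a point, this is the regularized problem of [5]. To state the PMP, we use the assumption:

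(H') $D_xf$ exists and is continuous.

An *extremal* is a trajectory with $x(0)\in X_0$, together with its control $u$ and an absolutely continuous function $p$, such that

$$\dot p=-D_xf(x,u)^{\top}p+\nabla\ell_\varepsilon(x),\qquad p\cdot\dot x=H(x,p)\ \text{ a.e.},\qquad p(T)=0,\tag{4.5}$$

and $p(0)$ belongs to the normal cone $N_{X_0}(x(0))$. By the PMP [17, Chapter 6], every local minimizer for the uniform norm gives an extremal. The multiplier is normal because $x(T)$ is free. We say that *the PMP is sufficient* if, for all $K$, $T$, $\varepsilon>0$ and $X_0$, every extremal is a global minimizer.

Consider now the systems

$$F(x)=ax+C,\qquad a\in\mathbb R\text{ fixed},\quad C\subset\mathbb R^n\text{ non-empty, compact and convex}.\tag{4.6}$$

Put $w:=e^{-e_\varepsilon}=1-\ell_\varepsilon$ and $Z(x):=\int_0^Tw(x(t))\,dt=T-J_\varepsilon(x)>0$. Along an extremal, the function $H(\cdot,p(t))-p(t)\cdot f(\cdot,u(t))$ is non-negative and vanishes at $x(t)$ for a.e. $t$. Hence $D_xf^\top p=ap$, and (4.5) becomes

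$$\dot p=-ap-\nabla w(x),\qquad p\cdot\dot x=H(x,p)\ \text{ a.e.},\qquad p(T)=0.\tag{4.7}$$

We compare two trajectories at the times when they have collected the same fraction of their total reward $Z$. This parametrization is borrowed from the proof of the Prékopa-Leindler inequality that goes back to Henstock and Macbeath [10] (see [9]).

**Lemma 4.3.** *Assume (4.6). Let $x(\cdot)$ be a trajectory satisfying (4.7), let $y(\cdot)$ be any trajectory, and put $\theta:=Z(y)/Z(x)$. Define $\sigma:[0,T]\to[0,T]$ by*

$$\int_0^{\sigma(t)}w(y(r))\,dr=\theta\int_0^tw(x(r))\,dr.$$

*Let $\Delta:=y\circ\sigma-x$ and $B:=e_\varepsilon(y\circ\sigma)-e_\varepsilon(x)-\nabla e_\varepsilon(x)\cdot\Delta\ge0$. Then*

$$p(0)\cdot(y(0)-x(0))\ \ge\ \int_0^Te^{a(t-\sigma)}\,w(x)\,\big[\ln\theta+(\dot\sigma-1-\ln\dot\sigma)+B\big]\,dt.\tag{4.8}$$

*Proof.* Since $w$ is positive and continuous, $\sigma$ is an increasing $C^1$ diffeomorphism of $[0,T]$, with $\dot\sigma=\theta\,w(x)/w(y\circ\sigma)$. Taking logarithms, we find

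$$\nabla e_\varepsilon(x)\cdot\Delta=\ln\dot\sigma-\ln\theta-B.\tag{4.9}$$

For a.e. $t$, the vector $\dot x-ax$ maximizes $b\mapsto p\cdot b$ over $C$. The Lipschitz function $t\mapsto\max_{b\in C}p(t)\cdot b$ therefore has derivative $\dot p\cdot(\dot x-ax)$ almost everywhere. So $H(x,p)+w(x)$ has derivative $(\dot p+ap+\nabla w(x))\cdot\dot x=0$, and equals a constant $c_0$.

Set $\rho:=e^{a(t-\sigma)}$ and

$$\Phi(t):=\rho(t)\,p(t)\cdot\Delta(t)-c_0\int_0^{\sigma(t)-t}e^{-ar}\,dr.$$

Then $\Phi(0)=p(0)\cdot(y(0)-x(0))$ and $\Phi(T)=0$. From (4.7),

$$\frac d{dt}(\rho p)=-a\dot\sigma\rho\,p+\rho\,w(x)\nabla e_\varepsilon(x).$$

Moreover, $p\cdot\dot y(\sigma)\le H(y\circ\sigma,p)=H(x,p)+a\,p\cdot\Delta$, so that

$$p\cdot\dot\Delta\le(\dot\sigma-1)(c_0-w(x))+a\dot\sigma\,p\cdot\Delta.$$

The integral in $\Phi$ has derivative $\rho(\dot\sigma-1)$. When we add these contributions, the terms in $p\cdot\Delta$ and in $c_0$ cancel:

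$$\dot\Phi\le\rho\,w(x)\big[\nabla e_\varepsilon(x)\cdot\Delta+1-\dot\sigma\big].$$

Substituting (4.9) and integrating gives (4.8). $\square$

**Proposition 4.2.** *(i) Under (H') and (4.6), the PMP is sufficient.*

*(ii) Under (H'), if the PMP is sufficient, then (P3) holds.*

*(iii) Under (4.6), property (P3) holds. Moreover, for $\varepsilon>0$, the function $t\mapsto x(t)-P_K(x(t))$ is the same for all minimizers of $J_\varepsilon$ with a given initial point, and $V_\varepsilon\in C^1(\mathbb R^n)$. If $a=0$, then $\ln(T-V_\varepsilon)$ is concave.*

*Proof.* (i) If $y(0)\in X_0$, the left-hand side of (4.8) is non-positive. Since $\dot\sigma-1-\ln\dot\sigma\ge0$ and $B\ge0$, we get $\theta\le1$, that is, $J_\varepsilon(y)\ge J_\varepsilon(x)$.

(ii) Suppose that $\max(V_\varepsilon(x),V_\varepsilon(y))<r<V_\varepsilon(z)$ with $z\in[x,y]$. Let $y'$ be the point of $[z,y]$ closest to $z$ at which $V_\varepsilon=r$, and take $X_0:=[x,y']$. On $[z,y']$, which is a neighborhood of $y'$ in $X_0$, one has $V_\varepsilon\ge r$. An optimal trajectory from $y'$ is thus a local minimizer of $(\mathrm{TC}_\varepsilon)$ and gives an extremal. It is not a global minimizer, since $V_\varepsilon(x)<r$.

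(iii) The statements depend only on $F$, so we may take $f(x,u)=ax+u$ and $U=C$. Then (P3) follows from (i) and (ii).

Let $x(\cdot),y(\cdot)$ be optimal from the same point $\xi$. In (4.8), the left-hand side and $\ln\theta$ vanish, so $\sigma(t)=t$ and $B\equiv0$. Thus $y(t)$ minimizes the convex function $z\mapsto e_\varepsilon(z)-\nabla e_\varepsilon(x(t))\cdot z$. Hence $\nabla e_\varepsilon(y(t))=\nabla e_\varepsilon(x(t))$, that is, $y-P_K(y)=x-P_K(x)$. In particular $\nabla\ell_\varepsilon(y)=\nabla\ell_\varepsilon(x)$.

Now write

$$V_\varepsilon(\xi)=\min_\zeta\int_0^T\ell_\varepsilon(e^{at}\xi+\zeta(t))\,dt,$$

where $\zeta$ ranges over the trajectories from the origin, a compact set for the uniform norm. The integral and its gradient in $\xi$ are jointly continuous, and we have just seen that this gradient is the same at all minimizers. By Danskin's Theorem [6], it is the gradient of $V_\varepsilon$. It is continuous in $\xi$ because the set of minimizers has a closed graph.

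Finally, let $a=0$, and apply (4.8) to optimal trajectories from $\xi$ and $\xi'$. We obtain

$$\ln(T-V_\varepsilon(\xi'))\le\ln(T-V_\varepsilon(\xi))+\frac{p(0)\cdot(\xi'-\xi)}{T-V_\varepsilon(\xi)}.$$

So $\ln(T-V_\varepsilon)$ has an affine majorant touching it at each point, and is concave. $\square$

### 4.3 Loss of convexity under regularization

It remains to see what happens when the scalar $a$ is controlled.

**Lemma 4.4.** *Consider $\dot x=ax$ with control $a\in[a_-,a_+]$, where $a_-<a_+$. There are $K$ and $T$ such that $V_\varepsilon$ is not quasi-convex for any $\varepsilon>0$.*

*Proof.* Let $\alpha:=a_+$ if $a_+>0$, and $\alpha:=a_-<0$ otherwise. Choose $\alpha'\in[a_-,a_+]$ strictly between $0$ and $\alpha$. Let $I$ be the closed interval with endpoints $e^\alpha$ and $e^{2\alpha}$, and let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors. Take $T:=2$ and $K:=\{r\mathbf e_1+\mathbf e_2\ ;\ r\in I\}$. Define

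$$r_1(t):=e^{\alpha t},\qquad r_2(t):=\begin{cases}e^{\alpha t}&\text{if }t\le1,\\ e^{\alpha+\alpha'(t-1)}&\text{if }t\ge1,\end{cases}\qquad W_i(\xi):=\int_0^2\ell_\varepsilon(r_i(t)\xi)\,dt.$$

The functions $W_i$ are $C^1$, and $V_\varepsilon\le\min(W_1,W_2)$.

A trajectory from $\mathbf e_1$ has the form $r(t)\mathbf e_1$, and $d(r\mathbf e_1,K)^2=1+d(r,I)^2$. Both $r_1$ and $r_2$ approach $I$ as fast as possible on $[0,1]$ and lie in $I$ on $[1,2]$. They therefore minimize the integrand at each time, so $V_\varepsilon(\mathbf e_1)=W_1(\mathbf e_1)=W_2(\mathbf e_1)$. Next,

$$\nabla W_i(\mathbf e_1)=\frac1\varepsilon\int_0^2r_i\,w(r_i\mathbf e_1)\,\big[(r_i-P_I(r_i))\mathbf e_1-\mathbf e_2\big]\,dt.$$

The first components come from $[0,1]$ only, and are equal and non-zero. The second components differ, because on $(1,2]$ one has $w(r_i\mathbf e_1)=e^{-1/2\varepsilon}$ and $r_1-r_2$ has a constant strict sign. The two gradients are thus linearly independent. Choose $\nu$ with $\nabla W_1(\mathbf e_1)\cdot\nu<0<\nabla W_2(\mathbf e_1)\cdot\nu$. For small $\tau>0$, both $V_\varepsilon(\mathbf e_1+\tau\nu)$ and $V_\varepsilon(\mathbf e_1-\tau\nu)$ are smaller than $V_\varepsilon(\mathbf e_1)$. $\square$

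**Proposition 4.3.** *Property (P3) implies (4.6).*

*Proof.* By Proposition 4.1 (iii), $F(x)=\{ax+b\ ;\ (a,b)\in\Omega\}$. Let $[a_-,a_+]$ be the projection of $\Omega$ onto the first factor. For $R>0$, consider $F_R(x):=\{ax+b/R\ ;\ (a,b)\in\Omega\}$. Its value function at $\xi$ for the data $(K,\varepsilon)$ equals that of $F$ at $R\xi$ for the data $(RK,R^2\varepsilon)$. Hence $F_R$ satisfies (P3).

As $\Omega$ is convex, it contains the graph of an affine map on $[a_-,a_+]$. Every measurable $a(\cdot)$ with values in this interval is therefore the first component of a control with values in $\Omega$. By Gronwall's Lemma, the corresponding trajectories of $F_R$ and of $\dot x=ax$ from a given point differ by $O(1/R)$ on $[0,T]$, uniformly in the control. Since $\ell_\varepsilon$ is Lipschitz, the value functions converge pointwise as $R\to\infty$. So the system $\dot x=ax$, $a\in[a_-,a_+]$, satisfies (P3). Lemma 4.4 forces $a_-=a_+$. $\square$

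Lemma 3.4 and Propositions 3.1, 3.2 and 4.1-4.3 together give our main result.

**Theorem 4.1.** *Assume (H1)-(H4).*

*(i) Property (P0) holds if and only if $H^-$ is concave on sections. Property (P2) holds if and only if both $H^-$ and $H^+$ are. Under (P2), each optimal trajectory of (1.1) starting in $\mathcal D$ lies in $K$ during a single, possibly empty, time interval.*

*Suppose in addition that $\mathcal D=\mathbb R^n$ and $n\ge2$.*

*(ii) Property (P1) holds if and only if $F(x)=\{Ax+ax+b\ ;\ (a,b)\in\Omega\}$ for a matrix $A$ and a compact convex set $\Omega\subset\mathbb R\times\mathbb R^n$. In that case, for every $\varepsilon\ge0$ and $z\in[x,y]$,*

$$V_\varepsilon(z)\le V_\varepsilon(x)+V_\varepsilon(y)\le2\max(V_\varepsilon(x),V_\varepsilon(y)).$$

*If $A$ is not a multiple of the identity, then for each $\varepsilon\ge0$ the factor $2$ in this bound on $V_\varepsilon(z)$ is the best one valid for all $K$ and $T$.*

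*(iii) Property (P2) holds if and only if $F$ has this form with $A=0$.*

*(iv) Property (P3) holds if and only if $F(x)=ax+C$ for a real number $a$ and a compact convex set $C$. In that case $V_\varepsilon$ is of class $C^1$ for every $\varepsilon>0$. Under (H'), these are exactly the systems for which every extremal of $(\mathrm{TC}_\varepsilon)$ is globally optimal, for all $K$, $T$, $\varepsilon>0$ and $X_0$.*

**Remark 4.1.** (i) For the systems (4.6), sufficiency of the PMP includes the case of a fixed initial point. The converse needs the sets $X_0$, since a system without control has only one trajectory from each point.

(ii) Proposition 4.3 uses arbitrarily large values of $\varepsilon$. For linear systems this is not needed: by Propositions 4.1 (ii) and 4.2 (iii), for each fixed $\varepsilon>0$, $V_\varepsilon$ is quasi-convex for all $K$ and $T$ if and only if the matrix is scalar.

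## 5 Illustration of the convexity properties

The first three examples show that (P0)-(P3) are pairwise distinct. The last one shows that the normal forms require $\mathcal D=\mathbb R^n$.

### 5.1 The rotating system

For the planar system $\dot x=(2+u)(-x_2,x_1)$, $|u|\le1$, of [5, section 5], put $\omega:=p_2x_1-p_1x_2$. Then $H=\max(\omega,3\omega)$, and $H^-=\min(\omega,0)$ is concave in $x$. So (P0) holds. On the other hand, $H(\cdot,p)$ is not affine on the lines orthogonal to $p$, so (P1) fails on $\mathbb R^2$. For some $K$ and $T$, moving the initial state straight toward a viable state lengthens the crisis.

### 5.2 A stirred tank

Consider $n\ge2$ substances with first-order kinetics $A$, in a tank fed by $m$ inlets with compositions $c_i\in\mathbb R^n$ and dilution rates $u=(u_1,\dots,u_m)\in U$:

$$\dot x=Ax+\sum_{i=1}^mu_i(c_i-x).$$

This bilinear system has the form (4.2), although the graph of $F$ is not convex in general. If $A$ is not scalar, (P1) holds and (P2) fails.

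### 5.3 Pure mixing

Take $A=0$ in the previous example. Then $V$ is quasi-convex, and each optimal trajectory of (1.1) enters and leaves $K$ at most once.

If the total rate $\sum u_i$ is constant on $U$, the system has the form (4.6). Any solution of the boundary value problem (4.5) is then globally optimal from its initial point. If the total rate is not constant, (P3) fails. With one inlet and a variable rate, the translation $x\mapsto x-c_1$ gives the system of Lemma 4.4. There is then a single problem in which $V$ is quasi-convex and none of its approximations $V_\varepsilon$ is.

### 5.4 A channel flow

Let $\mathcal D:=\{x\in\mathbb R^2\ ;\ |x_2|<1\}$, with $\dot x_1=u(1-x_2^2)^+$, $\dot x_2=0$ and $u\in[0,1]$. On $\mathcal D$, the Hamiltonian $H=p_1^+(1-x_2^2)$ is non-negative and concave in $x$, so (P2) holds. It is not affine on sections, so $F$ does not have the form (4.2) on $\mathcal D$.

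## 6 Conclusions and Perspectives

We have characterized the systems whose time crisis function is quasi-convex for every compact convex constraint and every horizon. On $\mathbb R^n$, $n\ge2$, we have also identified those that keep this property under all Moreau-Yosida regularizations. For them, the PMP gives global optimality.

Two questions are left open. The first is to decide, for one prescribed $\varepsilon>0$, which systems $\dot x=ax+b$ with controlled $a$ have a quasi-convex $V_\varepsilon$ for all $K$ and $T$. The second is to characterize (P1) and (P3) on a proper subdomain of $\mathbb R^n$.

## 7 Appendix

We prove Lemma 4.2 in three steps.

*Step 1: parallel hyperplanes carry the same slope.* Let $\nu,p$ be orthogonal unit vectors. For $s,k\in\mathbb R$, the line $t\mapsto t\nu+(s+kt)p$ is orthogonal to $p-k\nu$. By assumption,

$$H\big(t\nu+(s+kt)p,\ p-k\nu\big)=g(s,k)+t\,\beta(s,k),$$

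where $g$ and $\beta$ are continuous. Letting $t\to\infty$ and using (H2), we get $|\beta(s,k)|\le c(1+k^2)$.

Fix $t$. Along a line of direction $(-t,1)$ in the $(s,k)$-plane, the first argument of $H$ is constant and the second is affine. So $g+t\beta$ is convex along such lines, and

$$(\partial_k-t\,\partial_s)^2(g+t\beta)\ge0$$

in the sense of distributions on $\mathbb R^2$. Applied to a non-negative test function, the left-hand side gives a polynomial in $t$ of degree at most three that is non-negative on $\mathbb R$. Its cubic coefficient must vanish, so $\partial_s^2\beta=0$. Being continuous, $\beta$ is affine in $s$ for each $k$. Being bounded in $s$, it does not depend on $s$.

Taking $k=0$ and letting $\nu$ vary, we obtain for each unit vector $p$ a function $g_p$ and a vector $N(p)\perp p$ such that

$$H(sp+y,p)=g_p(s)+N(p)\cdot y\qquad\forall s\in\mathbb R,\ \forall y\perp p.\tag{7.1}$$

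Since $H(y,p)+H(y,-p)\ge0$ for all $y\perp p$, we have $N(-p)=-N(p)$.

*Step 2: the slopes come from a matrix.* Define

$$H_\infty(x,p):=\limsup_{R\to+\infty}\frac{H(Rx,p)}R.$$

This function is finite and sublinear in $p$, so it is the support function of a non-empty compact convex set $F_\infty(x)$. By (7.1), for $|p|=1$, $s\ge0$ and $y\perp p$,

$$H_\infty(sp+y,p)=s\,\limsup_{R\to+\infty}\frac{g_p(R)}R+N(p)\cdot y.\tag{7.2}$$

In particular, $H_\infty(\cdot,p)$ agrees with a linear function on the half-space $\{p\cdot x\ge0\}$.

Let $x\ne0$. For $p\perp x$, (7.2) gives $H_\infty(x,p)+H_\infty(x,-p)=0$. Hence $F_\infty(x)$ is a segment parallel to $x$, possibly reduced to a point. Let $\phi(x)$ be its endpoint maximizing $v\mapsto v\cdot x$. Then

$$H_\infty(x,p)=p\cdot\phi(x)\qquad\text{whenever }p\cdot x\ge0.\tag{7.3}$$

Given $x_0\ne0$, choose a basis $p_1,\dots,p_n$ with $p_i\cdot x_0>0$ for all $i$. By (7.2) and (7.3), each $p_i\cdot\phi$ agrees with a linear function near $x_0$. So $\phi$ agrees with a linear map near $x_0$. As $\mathbb R^n\setminus\{0\}$ is connected, $\phi(x)=Ax$ for a single matrix $A$.

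Taking $s=0$ in (7.2), we find $N(p)\cdot y=p\cdot Ay$ for $y\perp p$. Therefore $\bar H(x,p):=H(x,p)-p\cdot Ax$ is constant on each hyperplane orthogonal to $p$.

*Step 3: construction of $\Omega$.* For $p\ne0$, we can now write

$$\bar H(x,p)=G(p\cdot x,p),\qquad G(s,p):=\bar H(sp/|p|^2,\,p).$$

The function $G$ is continuous and positively homogeneous on $\mathbb R\times(\mathbb R^n\setminus\{0\})$, and $|G(s,p)|\le c'(|s|+|p|)$ for some $c'$.

If $p_1,p_2$ are linearly independent and $s_1,s_2\in\mathbb R$, there is $x$ with $p_i\cdot x=s_i$ for $i=1,2$. Sublinearity of $\bar H(x,\cdot)$ then gives

$$G(s_1+s_2,p_1+p_2)\le G(s_1,p_1)+G(s_2,p_2).$$

Since $n\ge2$, independent pairs are dense, so this holds whenever $p_1$, $p_2$ and $p_1+p_2$ are non-zero. It follows that

$$G(s,p)-G(s',p')\le G(s-s',p-p')\le c'(|s-s'|+|p-p'|)$$

for distinct non-zero $p,p'$. By continuity, $G$ is Lipschitz on its domain. It thus extends to a finite sublinear function on $\mathbb R\times\mathbb R^n$, which is the support function of a non-empty compact convex set $\Omega$. Hence $H$ is given by (4.4). Both sides of (4.2) are compact convex sets with this support function, so they are equal. $\square$
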